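\documentclass[leqno]{siamltex}
\usepackage{amsmath,amsfonts,mathrsfs,enumerate}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathbf X}
\newcommand{\K}{\mathbf K}
\newcommand{\one}{\mathbf 1}

\title{Solvability of the Average Risk Optimality Equation: A Classification of Continuous Law-Invariant Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which continuous law-invariant risk measures, convex or not, allow the average risk of a Markov control process to be optimized by dynamic programming. The processes have Borel state spaces, locally uniformly absolutely continuous transition laws, a Lyapunov function for the upper module of the risk map, and costs of smaller order than that function. The optimality equation is solvable for all irreducible processes of this kind if and only if the risk measure has breakdown point zero. It is solvable for all communicating ones if and only if the risk measure is sensitive to rare gains. With bounded costs and a vanishing Lyapunov function, the solution is unique and value iteration converges for all aperiodic processes if and only if the breakdown point is zero and the risk measure is strictly monotone. No Doeblin condition is imposed on the risk map. For coercive costs, under additional tail and compactness conditions, we also obtain existence from a drift condition on the risk map itself. The results yield exact criteria for the weighting and value functions of prospect theory.
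\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}

A risk-sensitive \emph{Markov control process} (MCP) has an objective part, its transition law $Q$ and cost $c$, and a subjective part, the \emph{risk map} $\R$ that takes the place of the conditional expectation \cite{Rus,SSO}. For the long-run average criterion, the central object is the \emph{average risk optimality equation} (AROE)
\begin{equation}\label{aroe}
 \rho+h(x)=\min_{a\in\mathbf A(x)}\{c(x,a)+\R_{x,a}(h)\}.
\end{equation}
In the risk-neutral case, one solves it by checking that the process is stable and that its states can be reached from each other. It is natural to ask for which risk preferences such a check is still enough.

Shen, Stannat and Obermayer \cite{SSO} solved \eqref{aroe} on Borel spaces for risk maps that need not be convex, with a view to behavioral economics. They assume a Lyapunov condition and a nonlinear Doeblin condition. The latter constrains $\R$ and $Q$ jointly and has to be verified anew for each preference. Their sequel \cite{SOS} relaxes the Lyapunov condition but keeps conditions of Doeblin type. Later work is of a similar nature. Wang and Delage \cite{WD} verify the condition of \cite{SSO} on finite spaces for risk measures whose slopes are bounded above and below, which excludes the average value at risk. Chen, Wang and Si \cite{CWS} take ambiguity sets so small that all kernels in them are ergodic. Zhao and Zhao \cite{ZZ} derive a Harris theorem for sublinear semigroups from a local contraction of oscillations. The entropic map has a theory of its own (see e.g.~\cite{CF,DS,Jas}).

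We separate the two parts of the model. The reachability assumptions concern $Q$ alone, and the risk map comes from a continuous law-invariant risk measure $\nu$. We then characterize those $\nu$ for which the theory holds. The answer depends on how $\nu$ responds to an event $D$ of small probability. We call $\nu$ \emph{sensitive to rare costs} if $\nu(N\one_D)\to\infty$ as $N\to\infty$ for every event $D$ of positive probability, and \emph{sensitive to rare gains} if $\nu(-N\one_D)\to-\infty$ for every such event. In the language of robust statistics \cite{Ham}, $\nu$ has \emph{breakdown point zero} if it has at least one of these properties.

More specifically, consider MCPs with locally uniformly absolutely continuous transition laws that satisfy the Lyapunov condition of \cite{SSO}, with costs of smaller order than the Lyapunov function $W$. We prove the following.
\begin{enumerate}[(i)]
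\item The AROE is solvable for all irreducible MCPs if and only if $\nu$ has breakdown point zero. It is solvable for all communicating MCPs if and only if $\nu$ is sensitive to rare gains (Theorem \ref{th:class}).
\item For $W=0$ and bounded costs, the solution is unique and value iteration converges for all aperiodic MCPs if and only if $\nu$ has breakdown point zero and is strictly monotone (Theorem \ref{th:class2}). Theorem \ref{th:conv} is a sufficient condition for unbounded costs.
\item If, moreover, the transition laws are uniformly equivalent, then strict monotonicity is needed in one tail only (Theorem \ref{th:equiv}).
\end{enumerate}
By (i), the preferences for which ordinary irreducibility is not enough are exactly the statistically robust ones. Robustness is known to conflict with coherence \cite{CDS}, and it has recently been put forward as a reason to use nonconvex risk measures in sequential decisions \cite{SL}. Our result identifies its price in the long run. For coercive costs we also prove existence under a drift condition on $\R$ itself, together with tail and compactness conditions (Theorem \ref{th:coer}). This covers the prospect functional with power value functions on Gaussian models.

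The closest earlier results are finite-dimensional. On a finite state space, the existence statements in (i) can be deduced from the nonlinear Perron--Frobenius theorems of Gaubert and Gunawardena \cite{GG} and of Akian, Gaubert and Hochart \cite{AGH}. Our counterexamples follow the pattern of the disjoint dominions in \cite{AGH}. The proofs in those papers work coordinate by coordinate. On Borel spaces we use instead an estimate of Harnack type, combined with the classical vanishing discount method \cite{Sch}. Sensitivity to large losses has been studied, for static purposes, by Herdegen, Khan and Munari \cite{HKM}.

The paper is organized as follows. Section \ref{sec:pre} describes the processes and the risk measures. Section \ref{sec:ex} treats existence, and Section \ref{sec:un} treats uniqueness and value iteration. Section \ref{sec:rm} evaluates the criteria for standard families of preferences, and Section \ref{sec:gauss} works out a model with Gaussian noise.

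\section{Preliminaries}\label{sec:pre}

\subsection{Markov Control Processes}
We follow the notation of \cite{HL,SSO}. An MCP consists of Borel spaces $\X$ and $\mathbf A$, nonempty action sets $\mathbf A(x)$ with Borel graph $\K$, a stochastic kernel $Q$ on $\X$ given $\K$, and a measurable cost $c:\K\to\mathbb R$. We write $k=(x,a)$ and $Q_k=Q(\cdot|x,a)$. The set of Markov policies is $\Pi_M$, and $\Delta_D$ is the set of measurable maps $f$ with $f(x)\in\mathbf A(x)$. All sets and functions below are measurable.

Every MCP is equipped with a function $W:\X\to[0,\infty)$ and a probability measure $\mu$ on $\X$. We put
\[
 B_r:=\{W\le r\},\qquad \K_r:=\{(x,a)\in\K: x\in B_r\},\qquad \|c\|_r:=\sup_{\K_r}|c| .
\]
The next assumption is in force throughout the paper.

\begin{assumption}\label{as:basic}
(a) For each $x$, the set $\mathbf A(x)$ is compact, $c(x,\cdot)$ is lower semicontinuous, and $Q(D|x,\cdot)$ is continuous for every $D\subset\X$. (b) For each $r$, we have $\sup_{k\in\K_r}Q_k(D)\to0$ as $\mu(D)\to0$.
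\end{assumption}

Since $\mu(W>s)\to0$ as $s\to\infty$, part (b) implies
\begin{equation}\label{tight}
 \lim_{s\to\infty}\sup_{k\in\K_r}Q_k(W>s)=0 .
\end{equation}

\begin{definition}\label{def:reach}
Suppose that for all $r,p>0$ there are $m\in\mathbb N$ and $\delta>0$ such that one of the following statements holds for all $x\in B_r$ and all $D$ with $\mu(D)\ge p$. Then the MCP is called
\begin{itemize}
\item \textbf{communicating}, if under some deterministic Markov policy the process started at $x$ visits $D$ by time $m$ with probability at least $\delta$;
\item \textbf{irreducible}, if this is true under every stationary policy $f^\infty$, $f\in\Delta_D$;
\item \textbf{aperiodic}, if under every such policy the process started at $x$ is in $D$ at time $m$ with probability at least $\delta$.
\end{itemize}
We say that the MCP has \textbf{equivalent laws} if $W=0$ and for each $p>0$ there is $\delta>0$ such that $\mu(D)\ge p$ implies $Q_k(D)\ge\delta$ for all $k\in\K$.
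\end{definition}

{\em Remark.} Each of these properties implies the preceding ones. For finite $\X$ and $\mathbf A$, with $\mu$ uniform, the first three are the usual notions: the states communicate, every stationary policy is irreducible, and every stationary policy is irreducible and aperiodic.

\subsection{Risk Measures}
We consider bounded random variables on $(0,1)$ with Lebesgue measure. The nonincreasing rearrangement of $Z$ is $Z^*$, and $\one_p$ is the indicator of $(0,p)$. As in \cite{SSO}, a \emph{risk measure} $\nu$ is a monotone real functional with $\nu(Z+t)=\nu(Z)+t$ for $t\in\mathbb R$ and $\nu(0)=0$. Positive values of $Z$ are costs. All our risk measures are \emph{law-invariant}: $\nu(Z)=\nu(Z^*)$. For bounded $v:\X\to\mathbb R$, the risk map is
\[
 \R_k(v):=\nu(Z),\quad\text{where $Z$ has the law of $v$ under $Q_k$.}
\]

\begin{definition}
The risk measure $\nu$ is called
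\begin{itemize}
\item \textbf{continuous}, if $\nu(Z_n)\to\nu(Z)$ whenever $Z_n\to Z$ in law and $(Z_n)$ is uniformly bounded;
\item \textbf{sensitive to rare costs}, if $\lim_{N\to\infty}\nu(N\one_p)=\infty$ for all $p\in(0,1)$;
\item \textbf{sensitive to rare gains}, if $\lim_{N\to\infty}\nu(-N\one_p)=-\infty$ for all $p\in(0,1)$;
\item \textbf{strictly monotone}, if $\nu(Z)<\nu(Y)$ whenever $Z\le Y$ and $\mathbb EZ<\mathbb EY$;
\item \textbf{strictly monotone in the upper tail}, if $\nu(Y\wedge\tau)<\nu(Y)$ whenever $\tau<\operatorname{ess\,sup}Y$, and \textbf{in the lower tail}, if $Z\mapsto-\nu(-Z)$ has this property.
\end{itemize}
The \textbf{breakdown point} of $\nu$ is the supremum of all $p\in[0,1)$ such that $\sup_{N>0}|\nu(\pm N\one_p)|<\infty$ for both signs.
\end{definition}

By monotonicity, the breakdown point is zero if and only if $\nu$ is sensitive to rare costs or to rare gains. \emph{Except in Proposition \ref{pr:disc}, $\nu$ is assumed to be continuous.}

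\begin{lemma}\label{lm:cpt}
Fix $M,s>0$ and consider variables $Y,Z$ and numbers $\tau$ that are bounded by $M$ in absolute value.
\begin{enumerate}[(i)]
\item $|\nu(Y)-\nu(Z)|\to0$ uniformly as $\mathbb E|Y^*-Z^*|\to0$, and hence as $\mathbb E|Y-Z|\to0$.
\item If $\nu$ is strictly monotone, then $\inf\{\nu(Y)-\nu(Z): Z\le Y,\ \mathbb E(Y-Z)\ge s\}>0$.
\item If $\nu$ is strictly monotone in the upper tail, then $\inf\{\nu(Y)-\nu(Y\wedge\tau):\mathbb E(Y-\tau)^+\ge s\}>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rearrangement preserves order and does not increase $L^1$-distances, so we may pass to $Y^*$ and $Z^*$. By Helly's theorem, the nonincreasing functions bounded by $M$ form a compact subset of $L^1$, on which $\nu$ is continuous. This gives (i). In (ii) and (iii), a positive continuous function is minimized over a compact set.
\end{proof}

\subsection{Lyapunov Condition and Average Risk}
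\begin{definition}\label{def:stable}
The MCP is \textbf{stable} if the following two conditions hold.
\begin{enumerate}[(a)]
\item There are $\gamma\in(0,1)$ and $K\ge0$ such that, for all $k=(x,a)$, all $t>0$ and all bounded $u,v$ with $v\le tW$,
\begin{equation}\label{lyap}
 \R_k(u+v)-\R_k(u)\le t\,(\gamma W(x)+K).
\end{equation}
\item For each $\epsilon>0$ there is $C_\epsilon$ with $|c(x,a)|\le\epsilon W(x)+C_\epsilon$ on $\K$.
\end{enumerate}
\end{definition}

{\em Remark.} Condition (a) follows from the Lyapunov condition $\overline{\R^\sharp}(W)\le\gamma W+K$ of \cite{SSO} on the upper module. If $W=0$, stability means only that $c$ is bounded, and $\nu$ is not restricted.

Let the MCP be stable. Put $w=1+W$ and $\|v\|_w=\sup|v|/w$. Let $\mathscr B_0$ be the space of all $v$ such that $|v|\le\epsilon W+C_\epsilon$ for each $\epsilon>0$ and suitable $C_\epsilon$. The truncation $v^{[n]}=(v\wedge n)\vee(-n)$ satisfies $|v-v^{[n]}|\le\epsilon W$ for $n\ge C_\epsilon$. Thus $\mathscr B_0$ is the $w$-closure of the bounded functions. By \eqref{lyap}, $\R_k$ extends to $\mathscr B_0$ by $w$-continuity. The extension is monotone and translation invariant, and it satisfies \eqref{lyap} for $u,v\in\mathscr B_0$.

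For a single-step policy $\pi$, define
\[
 \F^\pi(v)(x):=\int\big(c(x,a)+\R_{x,a}(v)\big)\,\pi(\mathrm da|x),\qquad
 \F(v)(x):=\inf_{a\in\mathbf A(x)}\{c(x,a)+\R_{x,a}(v)\}.
\]
For bounded $v$, the function $\R_k(v)$ is measurable in $k$ and continuous in $a$, because $\nu$ is continuous. The same holds for the unbounded $v$ that occur below, since $\R_k(v^{[n]})\to\R_k(v)$ uniformly on each $\K_r$. By the selection theorem \cite[Lemma 8.3.8(a)]{HL}, a measurable function on $\K$ that is lower semicontinuous in $a$ has a measurable minimum over the compact sets $\mathbf A(x)$, and this minimum is attained by some $f\in\Delta_D$. We call such an $f$ an \emph{optimal selector}.

The operators $\F$ and $\F^\pi$ map $\mathscr B_0$ into itself. Iterating \eqref{lyap} gives, for $u,u'\in\mathscr B_0$,
\begin{equation}\label{iter}
 u'-u\le tW+C\quad\Longrightarrow\quad \F^n(u')-\F^n(u)\le t\gamma^nW+C+\frac{tK}{1-\gamma},
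\end{equation}
and the same holds for $\F^\pi$. The \emph{average risk} of $\bs\pi=[\pi_0,\pi_1,\ldots]$ and its optimal value are
\[
 J(x,\bs\pi):=\limsup_{T\to\infty}\frac1T\,\F^{\pi_0}\cdots\F^{\pi_T}(0)(x),\qquad J^*(x):=\inf_{\bs\pi\in\Pi_M}J(x,\bs\pi).
\]
Since $\F^\pi\ge\F$, we always have
\begin{equation}\label{lower}
 J^*(x)\ge\liminf_{n\to\infty}\tfrac1n\F^n(0)(x).
\end{equation}

A family $\mathscr U$ of functions has \emph{negligible tails} if, for each $r$, $\R_k(u^{[n]})\to\R_k(u)$ uniformly in $u\in\mathscr U$ and $k\in\K_r$. For a stable MCP, \eqref{lyap} shows that this is so whenever $|u|\le\epsilon W+C_\epsilon$ for all $\epsilon>0$, with constants $C_\epsilon$ common to the family.

\begin{lemma}\label{lm:cont}
Let $u,u_1,u_2,\ldots$ have negligible tails, and let $u_j\to u$ in $\mu$-measure. Then $\R_k(u_j)\to\R_k(u)$ uniformly on each $\K_r$, and $\F(u_j)\to\F(u)$ uniformly on each $B_r$.
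\end{lemma}
\begin{proof}
It suffices to consider $u_j^{[n]}$ for fixed $n$. By Assumption \ref{as:basic}(b), we have $\int|u_j^{[n]}-u^{[n]}|\,\mathrm dQ_k\to0$ uniformly on $\K_r$. Now apply Lemma \ref{lm:cpt}(i).
\end{proof}

\section{Existence of Solutions}\label{sec:ex}

\subsection{Discounted Values}
For $j\ge2$, let $\alpha_j=1-1/j$ and $c_j=c^{[j]}$. By the contraction principle there is a unique bounded $v_j$ with
\begin{equation}\label{disc}
 v_j(x)=\min_{a\in\mathbf A(x)}\{c_j(x,a)+\alpha_j\R_{x,a}(v_j)\}.
\end{equation}
This is the discount scheme of \cite{SSO}, applied to truncated costs. We bound the oscillation of $v_j$ uniformly in $j$, under hypotheses that will be verified twice. Write $\R^+=\R$ and $\R^-_k(u)=-\R_k(-u)$.

\begin{assumption}\label{as:P}
We have $\|c\|_r<\infty$ for all $r$. There are functions $V_+,V_-:\X\to[0,\infty)$, constants $K',r_0>0$ and $j_0\ge2$, and a sign $\sigma$, such that the following statements hold for bounded $u$.
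\begin{enumerate}[(P1)]
\item For both signs, all $j\ge j_0$ and all $k=(x,a)$, the inequality $u\le V_\pm$ implies
\[
 \pm c_j(k)+\alpha_j\R_k^\pm(u)\le V_\pm(x)+K'-(2K'+3)\one_{\{W(x)>r_0\}}.
\]
\item For all $r,L$ there are $N,p>0$ such that $u\le V_{-\sigma}$ and $\mu(u>-N)\le p$ imply $\R^{-\sigma}_k(u)\le-L$ for all $k\in\K_r$.
\item For all $r,L$ and $\eta\in(0,1)$ there is $N$ such that $k\in\K_r$, $u\le V_\sigma$ and $Q_k(u\le-N)\ge\eta$ imply $\R_k^\sigma(u)\le-L$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{pr:harnack}
Suppose Assumption \ref{as:P} holds. Let the MCP be communicating if $\sigma=+$, and irreducible if $\sigma=-$. Then there is $M_0$ such that, for all $j\ge j_0$ and $x,y\in\X$,
\begin{align}
 v_j(x)-v_j(y)&\le V_+(x)+V_-(y)+M_0,\label{osc}\\
 \pm(1-\alpha_j)v_j(x)&\le V_\pm(x)+K'+1.\label{gain}
\end{align}
\end{proposition}
\begin{proof}
Write $v=v_j$ and $\alpha=\alpha_j$, and let $f$ be an optimal selector in \eqref{disc}. Put
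\[
 M_\pm:=\sup(\pm v-V_\pm),\qquad u_\pm:=\pm v-M_\pm\le V_\pm,\qquad M:=M_++M_- .
\]
Then $u_++u_-=-M$. For $k=(z,f(z))$, equation \eqref{disc} gives
\begin{equation}\label{upm}
 u_\pm(z)+(1-\alpha)M_\pm\le\pm c_j(k)+\alpha\R_k^\pm(u_\pm).
\end{equation}
For the sign $+$, this inequality holds for \emph{every} action $a\in\mathbf A(z)$.

Choose $x_\pm$ with $u_\pm(x_\pm)\ge V_\pm(x_\pm)-1$. By \eqref{upm} and (P1),
\[
 (1-\alpha)M_\pm\le K'+1-(2K'+3)\one_{\{W(x_\pm)>r_0\}}.
\]
This proves \eqref{gain}. For \eqref{osc} we have to bound $M$ from above, so assume $M\ge0$. Adding the last two inequalities shows that $x_+,x_-\in B_{r_0}$. Moreover, $(1-\alpha)M_\pm\ge-(1-\alpha)M_\mp\ge-K'-1$. Since $\alpha\ge1/2$, whenever \eqref{upm} holds at $k=(z,a)$ we obtain
\begin{equation}\label{step}
 z\in B_s,\quad u_\pm(z)\ge-t,\quad t\ge0\quad\Longrightarrow\quad\R_k^\pm(u_\pm)\ge-2(t+K'+1+\|c\|_s).
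\end{equation}

We first show that $u_{-\sigma}$ is bounded below on a set of definite measure. Apply \eqref{step} at $z=x_{-\sigma}$, with $s=r_0$ and $t=1$. By (P2) there are $N,p>0$, independent of $j$, such that $D:=\{u_{-\sigma}>-N\}$ satisfies $\mu(D)>p$.

Next we transport a lower bound for $u_\sigma$ from $x_\sigma$ to $D$. Take $m$ and $\delta\le1$ for $(r_0,p)$ from Definition \ref{def:reach}, and set $\eta=\delta/(4m)$. If $\sigma=-$, run the process from $x_\sigma$ under $f^\infty$. If $\sigma=+$, run it under the policy provided by communication. In both cases it visits $D$ by time $m$ with probability at least $\delta$, and \eqref{upm} holds with the sign $\sigma$ for every action that is used.

Let $(s_0,t_0)=(r_0,1)$ and $G_i:=\{W\le s_i,\ u_\sigma\ge-t_i\}$, so that $x_\sigma\in G_0$. Given $(s_i,t_i)$, use \eqref{tight} to choose $s_{i+1}\ge s_i$ with $Q_k(W>s_{i+1})\le\eta$ on $\K_{s_i}$. Use \eqref{step} and (P3) to choose $t_{i+1}\ge t_i$ with $Q_k(u_\sigma<-t_{i+1})\le\eta$ for all $z\in G_i$ and all pairs $k=(z,a)$ that are used. These numbers do not depend on $j$.

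With probability at least $1-2m\eta=1-\delta/2$, the process lies in $G_i\subset G_m$ at each time $i\le m$. Hence $D$ meets $G_m$. At a common point, $-M=u_{-\sigma}+u_\sigma>-N-t_m$. Thus $M_0=N+t_m$ has the required property.
\end{proof}

\subsection{Average Risk}
\begin{theorem}\label{th:exist}
Let the MCP be stable. Suppose that it is communicating and $\nu$ is sensitive to rare gains, or that it is irreducible and $\nu$ is sensitive to rare costs. Then the AROE has a solution $(\rho,h)\in\mathbb R\times\mathscr B_0$. For every such solution and every optimal selector $f$ for $h$, we have $\rho=J^*(x)=J(x,f^\infty)$ for all $x$.
\end{theorem}
\begin{proof}
Fix $\epsilon>0$. We verify Assumption \ref{as:P} with $V_\pm=\epsilon W$ and $j_0=2$, taking $\sigma=+$ in the first case and $\sigma=-$ in the second. Both $\R^+$ and $\R^-$ satisfy \eqref{lyap}. Hence a bounded $u\le\epsilon W$ satisfies
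\begin{equation}\label{cut}
 \R_k^\pm(u)\le\R_k^\pm(u\wedge0)+\epsilon(\gamma W(x)+K).
\end{equation}
We have $\R_k^\pm(u\wedge0)\le0$ and $|c_j|\le\frac12\epsilon(1-\gamma)W+C$ for some $C>0$. So (P1) holds with $K'=C+\epsilon K$ and $r_0$ large.

For (P2), note that $u\wedge0\le-N+N\one_{\{u>-N\}}$. Take $N=L+\epsilon(\gamma r+K)+1$. By continuity of $\nu$ and Assumption \ref{as:basic}(b), we have $\R_k^\pm(N\one_D)\le1$ on $\K_r$ when $\mu(D)$ is small enough. Now use \eqref{cut}.

For (P3), note that $u\wedge0\le-N\one_{\{u\le-N\}}$. Hence $\R_k^\sigma(u\wedge0)\le\sigma\nu(-\sigma N\one_\eta)$, which tends to $-\infty$ by the sensitivity assumption. Again use \eqref{cut}.

Fix $x_0\in\X$, and put $h_j=v_j-v_j(x_0)$ and $\rho_j=(1-\alpha_j)v_j(x_0)$. By Proposition \ref{pr:harnack}, $|h_j|\le\epsilon W+C_\epsilon$ for every $\epsilon>0$, with constants independent of $j$, and $(\rho_j)$ is bounded. Pass to a subsequence with $\rho_j\to\rho$. From
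\[
 \rho_j+h_j(x)=\min_a\{c_j(x,a)+\alpha_j\R_{x,a}(h_j)\}
\]
we get $\F(h_j)-h_j\to\rho$ pointwise.

We finish with a lattice argument in the spirit of \cite[Lemma 3]{GG}. Let $\underline h=\liminf h_j$ and $\overline h=\limsup h_j$. By monotonicity, $\F(\inf_{i\ge j}h_i)\le\inf_{i\ge j}\F(h_i)$. Lemma \ref{lm:cont} then gives $\F(\underline h)\le\underline h+\rho$. In the same way, $\F(\overline h)\ge\overline h+\rho$. Therefore the sequence $\F^n(\underline h)-n\rho$ is nonincreasing. By \eqref{iter}, for each $\epsilon>0$ there is $C_\epsilon'$ such that
\[
 \underline h\ \ge\ \F^n(\underline h)-n\rho\ \ge\ \F^n(\overline h)-n\rho-\epsilon W-C'_\epsilon\ \ge\ \overline h-\epsilon W-C_\epsilon'\qquad\text{for all }n.
\]
The sequence thus has negligible tails and converges pointwise to some $h\in\mathscr B_0$. By Lemma \ref{lm:cont}, $\F(h)=h+\rho$.

Finally, for any solution, $\F^n(h)=(\F^f)^n(h)=h+n\rho$. By \eqref{iter}, both $\F^n(0)/n$ and $(\F^f)^n(0)/n$ tend to $\rho$ pointwise. Together with \eqref{lower}, this proves the last assertion.
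\end{proof}

The sensitivity assumptions cannot be weakened.

\begin{theorem}\label{th:class}
Let $\nu$ be a continuous law-invariant risk measure.

{\rm(I)} The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\nu$ has breakdown point zero.
\item The AROE has a solution in $\mathbb R\times\mathscr B_0$ for every stable irreducible MCP.
\item $J^*$ is constant for every uncontrolled two-state chain with positive transition probabilities and every cost.
\end{enumerate}

{\rm(II)} The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\nu$ is sensitive to rare gains.
\item The AROE has a solution in $\mathbb R\times\mathscr B_0$ for every stable communicating MCP.
\item $J^*$ is constant for every communicating MCP with two states and at most two actions.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, (i)$\Rightarrow$(ii) is Theorem \ref{th:exist}, since irreducible MCPs are communicating. The last paragraph of its proof gives (ii)$\Rightarrow$(iii). For (iii)$\Rightarrow$(i), take $\X=\{0,1\}$ and write $u_n=\F^n(0)$ and $d_n=u_n(1)-u_n(0)$.

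(I) Suppose $|\nu(\pm N\one_p)|\le C$ for some $p\in(0,1)$ and all $N\ge0$. Let the chain change its state with probability $p$, and let $c(0)=0$ and $c(1)=2C+1$. If $d_n\ge0$, then
\begin{align*}
 u_{n+1}(0)&=u_n(0)+\nu(d_n\one_p)\le u_n(0)+C,\\
 u_{n+1}(1)&=2C+1+u_n(1)+\nu(-d_n\one_p)\ge u_n(1)+C+1 .
\end{align*}
By induction, $d_n\ge0$ for all $n$. Hence $J^*(0)\le C<C+1\le J^*(1)$.

(II) Suppose $\nu(-N\one_p)\ge-C$ for some $p\in(0,1)$ and all $N\ge0$. At state $0$, the controller may stay or move to $1$, at no cost. State $1$ has cost $C+1$ and is left with probability $p$. By induction, $u_n(0)=0$ and $u_{n+1}(1)\ge u_n(1)+1$. Hence $J^*(0)\le0<1\le J^*(1)$.
\end{proof}

{\em Remark.} The two counterexamples do not use continuity, so they also apply to the value at risk.

{\em Comparison with the nonlinear Doeblin condition.} The theorem in \cite{SSO} needs neither law invariance nor absolute continuity. It admits costs of the same order as $W$, and it gives a geometric contraction. In exchange, it requires $\R_k-\alpha\nu_0$ to be monotone for all $k$ in a level set, with one risk measure $\nu_0$ and one $\alpha>0$. A contraction forces uniqueness, so that route is closed whenever the solution is not unique. This happens for the average value at risk on some aperiodic chains (see Theorem \ref{th:class2}), where Theorem \ref{th:exist} still applies.

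\subsection{Coercive Costs}
The upper module can be infinite for risk measures that are not homogeneous \cite{SOS}. For existence it can be avoided when the cost is coercive. In this subsection we do not assume stability. For $v$ bounded below, we set $\R_k(v):=\lim_n\R_k(v\wedge n)$. This extension is monotone and translation invariant.

\begin{assumption}\label{as:coer}
\begin{enumerate}[(a)]
\item $c\ge0$, and $\inf\{c(x,a):W(x)>r\}\to\infty$ as $r\to\infty$.
\item There are $\gamma\in(0,1)$ and $K>0$ with $c(x,a)+\R_{x,a}(W)\le\gamma W(x)+K$ on $\K$.
\item For each $M$, the family $\{u:-M\le u\le W+M\}$ has negligible tails.
\item For each $r$, the set $\{Q_k:k\in\K_r\}$ is totally bounded in total variation.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:coer}
Suppose that Assumption \ref{as:coer} holds, the MCP is irreducible, and $\nu$ is sensitive to rare costs. Then the AROE has a solution with $0\le h\le W+M_0$ for some constant $M_0$. For this solution and every optimal selector $f$, we have $\rho=J^*(x)=J(x,f^\infty)$ for all $x$.
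\end{theorem}
\begin{proof}
We verify Assumption \ref{as:P} with $V_+=W$, $V_-=0$, $\sigma=-$ and $K'=K$. By (b), $\|c\|_r\le\gamma r+K$. Take $j_0\ge K+3$, and take $r_0$ so large that $(1-\gamma)r_0\ge2K+3$ and $c\ge K+3$ outside $\K_{r_0}$. Then (P1) follows from (b) for the sign $+$, and from $\R_k^-(u)\le0$ for the sign $-$. In (P3) we have $\R_k^-(u)\le-\nu(N\one_\eta)\to-\infty$. For (P2), let $N=L+2$ and $u\le W$. By (c) there is $n$, depending only on $r$ and $N$, such that
\[
 \R_k(u)\le\R_k\big((u\vee-N)\wedge n\big)+1\le-N+1+\R_k\big((n+N)\one_{\{u>-N\}}\big),\qquad k\in\K_r.
\]
The last term is at most $1$ when $\mu(u>-N)$ is small enough.

Put $h_j=v_j-\inf v_j$ and $\rho_j=(1-\alpha_j)\inf v_j\ge0$. By Proposition \ref{pr:harnack}, $0\le h_j\le W+M_0$ and $(\rho_j)$ is bounded. Moreover,
\begin{equation}\label{sub}
 \rho_j+h_j=\min_a\{c_j+\alpha_j\R(h_j)\}\le\F(h_j).
\end{equation}
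Since $h_j$ is bounded, iteration gives $\F^n(0)\ge n\rho_j-\sup h_j$. So $J^*\ge\rho_j$ by \eqref{lower}.

By (b), (c) and Lemma \ref{lm:cpt}(i), the functions $k\mapsto\R_k(h_j)$ are uniformly bounded on $\K_r$. They are also uniformly equicontinuous there for the pseudometric $\|Q_k-Q_{k'}\|_{TV}$. By (d) and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on each $\K_r$, and we may assume $\rho_j\to\rho$. By the equality in \eqref{sub}, $h_j$ then converges pointwise to some $h$, and Lemma \ref{lm:cont} gives $\F(h)=h+\rho$. Finally, $h\ge0$ implies $(\F^f)^n(0)\le h+n\rho$. Hence $J(\cdot,f^\infty)\le\rho\le J^*$.
\end{proof}

\section{Uniqueness and Value Iteration}\label{sec:un}
Let the MCP be stable, and let $(\rho,h)\in\mathbb R\times\mathscr B_0$ solve the AROE. We say that \emph{value iteration converges} if for each $u\in\mathscr B_0$ there is a constant $b$ with
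\[
 \|\F^n(u)-n\rho-h-b\|_w\to0 .
\]
The number $\rho$ is always unique, by \eqref{iter}. Taking another solution as $u$ shows that convergence makes $h$ unique in $\mathscr B_0$ up to an additive constant. This is what we mean by uniqueness.

\subsection{Aperiodic Processes}
As in the risk-neutral theory \cite{SF}, we follow the error backwards along an optimal policy.

\begin{theorem}\label{th:conv}
Let the MCP be stable and aperiodic, and let $(\rho,h)\in\mathbb R\times\mathscr B_0$ solve the AROE. Suppose that, for all $r,s,\eta>0$,
\begin{equation}\label{strict}
 \omega(r,s,\eta):=\inf\{\R_k(h)-\R_k(h-s\one_D):k\in\K_r,\ Q_k(D)\ge\eta\}>0 .
\end{equation}
Then value iteration converges.
\end{theorem}
\begin{proof}
Let $e_n=\F^n(u)-n\rho-h$, so that $e_{n+1}=\F(h+e_n)-\F(h)$. By \eqref{iter}, the functions $h+e_n$ have negligible tails, and
\begin{equation}\label{en}
 |e_n|\le\gamma^nW+C_1
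\end{equation}
for some $C_1$. Put $\gamma'=(1+\gamma)/2$. Choose $r_0\ge1$ such that $B_{r_0}\neq\emptyset$ and $\gamma W+K\le\gamma'W$ outside $B_{r_0}$. Define $b:=\limsup_n\sup_{B_{r_0}}e_n$, which is finite.

We first bound $e_n$ from above. Let $C>b$, and choose $n_0$ such that $e_n\le C$ on $B_{r_0}$ for all $n\ge n_0$. By \eqref{en}, $e_{n_0}\le C+tW$ for some $t$. Applying \eqref{lyap} outside $B_{r_0}$ shows inductively that $e_n\le C+t(\gamma')^{n-n_0}W$. Since $C>b$ was arbitrary,
\begin{equation}\label{above}
 (e_n-b)^+\le\epsilon_nw\qquad\text{with }\epsilon_n\to0 .
\end{equation}

Next let $d_n=(b-e_n)^+$. We claim that, for all $p,s>0$, there are arbitrarily large $n$ with $\mu(d_n>s)<p$. Take $m$ and $\delta\le1$ for $(r_0,p)$ from aperiodicity, and set $\eta=\delta/(4m)$. By \eqref{tight}, choose $r_0\le r_1\le\dots\le r_m$ with $Q_k(W>r_{i+1})\le\eta$ on $\K_{r_i}$. Put $s_m=s$, and choose $s_{m-1},\ldots,s_0>0$ successively with $2s_i<\omega(r_i,s_{i+1},\eta)$. There are arbitrarily large $n$ such that $d_{n+m}(x)\le s_0$ at some $x\in B_{r_0}$ and
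\[
 \epsilon_l(1+\gamma r_m+K)\le\min_is_i\qquad\text{for all }l\ge n.
\]
For such $n$, let $G_i:=\{W\le r_i,\ d_{n+m-i}\le s_i\}$, so that $x\in G_0$.

Let $f$ be an optimal selector for $h$. For $z\in G_i$ with $i<m$, put $k=(z,f(z))$ and $l=n+m-i-1$. By \eqref{above} and \eqref{lyap},
\[
 b-s_i\le e_{l+1}(z)\le\R_k(h+e_l)-\R_k(h)\le b+\R_k(h-d_l)-\R_k(h)+s_i .
\]
Thus $\R_k(h)-\R_k(h-d_l)\le2s_i$, and \eqref{strict} forces $Q_k(d_l>s_{i+1})<\eta$. Hence $Q_k(G_{i+1})\ge1-2\eta$. Under $f^\infty$, the process started at $x$ therefore lies in $G_m\subset\{d_n\le s\}$ at time $m$ with probability at least $1-\delta/2$. By aperiodicity, $\mu(d_n>s)<p$, as claimed.

By the claim and \eqref{above}, $e_n\to b$ in $\mu$-measure along a subsequence. By Lemma \ref{lm:cont}, $e_{n+1}\to b$ uniformly on each $B_r$ along this subsequence. In view of \eqref{en}, the convergence also holds in the $w$-norm. By \eqref{iter}, the iterates of $\F$ are Lipschitz in this norm with a common constant. Hence the whole sequence converges.
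\end{proof}

\begin{theorem}\label{th:class2}
For a continuous law-invariant risk measure $\nu$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $\nu$ has breakdown point zero and is strictly monotone.
\item For every aperiodic MCP with $W=0$ and bounded cost, the AROE has a bounded solution and value iteration converges uniformly.
\item For every uncontrolled aperiodic chain with $W=0$ and bounded cost, the AROE has a unique bounded solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Theorem \ref{th:class} gives a bounded solution, and Lemma \ref{lm:cpt}(ii) gives \eqref{strict}. So (ii) follows from Theorem \ref{th:conv}. Clearly (ii) implies (iii).

Assume (iii). By Theorem \ref{th:class}(I), the breakdown point is zero. Suppose that $Z\le Y$, $\mathbb EZ<\mathbb EY$ and $\nu(Z)=\nu(Y)$. Choose $s>0$ and a set $I\subset(0,1)$ of measure $q\in(0,1)$ with $Z+s\one_I\le Y$. Then
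\[
 \nu(Z+t\one_I)=\nu(Z)\qquad\text{for }0\le t\le s.
\]
Let $\X=(0,1)\times\{0,1\}$, and let $\mu$ be the uniform distribution. From $(y,i)$, draw $U$ uniformly from $(0,1)$. Move to $(U,i)$ if $U\notin I$, and to $(U,1-i)$ if $U\in I$. The transition laws are at most $2\mu$, and the two-step laws are at least $2\min(q,1-q)\mu$. So the chain is aperiodic. Define
\[
 h_t(y,0):=Z(y)+s\one_I(y),\qquad h_t(y,1):=Z(y)+t,\qquad c:=h_0-\nu(Z).
\]
After one step from a state with $i=0$, the function $h_t$ has the law of $Z+t\one_I$. From a state with $i=1$, it has the law of $Z+t+(s-t)\one_I$. Hence $\R_{(y,i)}(h_t)=\nu(Z)+it$, and so $c+\R(h_t)=h_t$ for all $t\in[0,s]$. This contradicts uniqueness.
\end{proof}

\subsection{Equivalent Transition Laws}
In the last example, different states see different outcomes. If all states have the same possible successors, they agree on which outcomes are worst. One tail is then enough to couple them.

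\begin{theorem}\label{th:equiv}
Suppose that the MCP has equivalent laws and bounded cost. Let $\nu$ have breakdown point zero and be strictly monotone in the upper or in the lower tail. Then the AROE has a unique bounded solution, and value iteration converges uniformly.
\end{theorem}
\begin{proof}
A solution exists by Theorem \ref{th:class}. Let $u$ be bounded and $u_n=\F^n(u)-n\rho$. The numbers $a_n=\inf(u_n-h)$ increase to a limit $a$, and $b_n=\sup(u_n-h)$ decrease to a limit $b\ge a$. We must show that $a=b$. The difference $\F(v')-\F(v)$ lies between the infimum and the supremum over $k$ of $\R_k(v')-\R_k(v)$. Hence
\begin{align}
 0\le\inf_k\{\R_k(u_n)-\R_k(h+a_n)\}&\le a_{n+1}-a_n\to0,\label{an}\\
 0\le\inf_k\{\R_k(h+b_n)-\R_k(u_n)\}&\le b_n-b_{n+1}\to0.\label{bn}
\end{align}
Changing the signs of all functions and replacing $\R$ by $\R^-$ exchanges these two relations. So it suffices to treat the upper tail.

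Let $\tau=a+\operatorname{ess\,sup}_\mu h$. Then $h+a_n\le u_n\wedge\tau$ almost everywhere, and \eqref{an} gives
\[
 \inf_k\{\R_k(u_n)-\R_k(u_n\wedge\tau)\}\to0.
\]
By Lemma \ref{lm:cpt}(iii) and the equivalence of the laws, $(u_n-\tau)^+\to0$ in $\mu$-measure. By Assumption \ref{as:basic}(b) and Lemma \ref{lm:cpt}(i), it follows that $\R_k(u_n)-\R_k(u_n\wedge\tau)\to0$ \emph{uniformly} in $k$. Since $u_n\wedge\tau\le(h+b_n)\wedge\tau$, relation \eqref{bn} now yields
\[
 \inf_k\{\R_k(h+b_n)-\R_k((h+b_n)\wedge\tau)\}\to0 .
\]
As before, $(h+b_n-\tau)^+\to0$ in $\mu$-measure. Hence $h+b\le\tau$ almost everywhere, that is, $b\le a$.
\end{proof}

For equivalent laws, the breakdown point decides whether the long-run value is constant even if $\nu$ is not continuous. Necessity was shown in Theorem \ref{th:class}(I). The next result gives sufficiency.

\begin{proposition}\label{pr:disc}
Let $\nu$ be any law-invariant risk measure with breakdown point zero. Suppose that the MCP has equivalent laws and bounded cost, and that $\F$ preserves the bounded measurable functions. Then there is $\rho\in\mathbb R$ with $\sup_n\|\F^n(0)-n\rho\|_\infty<\infty$.
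\end{proposition}
\begin{proof}
Let $L>2\sup|c|$. We claim that there is $M>0$ such that
\begin{equation}\label{span}
 \sup u-\inf u\le M\quad\Longrightarrow\quad\R_k(u)-\R_{k'}(u)\le M-L\quad\text{for all }k,k'.
\end{equation}
This statement is unchanged when $\R$ is replaced by $\R^-$. So we may assume that $\nu$ is sensitive to rare costs.

Suppose first that $\nu(N\one_p)>N-L$ for all $N>0$ and $p\in(0,1)$. Let $\tau=\operatorname{ess\,sup}_\mu u$ and $s>0$. For large $N$ we have $u\ge\tau-s-N+N\one_{\{u>\tau-s\}}$. Hence $\tau-L\le\R_k(u)\le\tau$ for all $k$, and $M=2L$ works.

Otherwise, fix $N$ and $p$ with $\nu(N\one_p)\le N-L$. Choose $\eta\in(0,1)$ such that $Q_{k'}(D)<\eta$ implies $Q_k(D)\le p$ for all $k,k'$. Choose $N'$ with $\nu(N'\one_\eta)\ge L$, and put $M=N+N'$. Let $0\le u\le M$ and $D=\{u\ge N'\}$. If $Q_{k'}(D)\ge\eta$, then $\R_{k'}(u)\ge L$. If not, then $\R_k(u)\le\R_k(N'+N\one_D)\le M-L$. This proves \eqref{span}.

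By induction, $\sup\F^n(0)-\inf\F^n(0)\le M$ for all $n$. The suprema are subadditive in $n$, and the infima are superadditive. By Fekete's lemma they have a common growth rate $\rho$, and $\inf\F^n(0)\le n\rho\le\sup\F^n(0)$.
\end{proof}

\section{Risk Preferences}\label{sec:rm}

\paragraph{Risk-averse preferences}
Suppose that $\nu(Z)\le\nu(Y)$ whenever $\int_0^sZ^*\le\int_0^sY^*$ for all $s$. This is consistency with the increasing convex order. It holds for all convex law-invariant risk measures \cite[Section 4.5]{FS}, but it does not require convexity. The function $(Y^*-\tau)^+$ is nonincreasing, so its average over $(0,s)$ is at least its mean. Therefore
\[
 \nu(Y)\ge\nu(Y\wedge\tau)+\mathbb E(Y-\tau)^+ .
\]
It follows that $\nu$ is sensitive to rare costs and strictly monotone in the upper tail. So, if $\nu$ is continuous, the AROE is solvable for all stable irreducible MCPs, and Theorem \ref{th:equiv} applies.

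The average value at risk and the risk-averse entropic measure are not sensitive to rare gains, so communication is not enough for them. The first of the two is also not strictly monotone.

\paragraph{Choquet integrals}
Let $g:[0,1]\to[0,1]$ be a continuous nondecreasing \emph{weighting function} with $g(0)=0$ and $g(1)=1$. Then $\nu(Z)=\int_0^1Z^*\,\mathrm dg$ is a continuous risk measure.

\begin{corollary}\label{co:choq}
For this $\nu$, the following statements hold.
\begin{enumerate}[(i)]
\item The AROE is solvable for all stable communicating MCPs if and only if $g<1$ on $[0,1)$.
\item It is solvable for all stable irreducible MCPs if and only if $g<1$ on $[0,1)$ or $g>0$ on $(0,1]$. The same condition is necessary and sufficient for solvability together with convergence of value iteration for all MCPs with equivalent laws and bounded cost.
\item It is solvable and value iteration converges for all stable aperiodic MCPs, unbounded costs included, if and only if $g$ is strictly increasing.
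\end{enumerate}
\end{corollary}
\begin{proof}
We have $\nu(N\one_p)=Ng(p)$ and $\nu(-N\one_p)=-N(1-g(1-p))$. Moreover,
\begin{equation}\label{layer}
 \nu(Y)-\nu(Z)=\int_{-\infty}^\infty\big[g(\mathbb P(Y>t))-g(\mathbb P(Z>t))\big]\,\mathrm dt .
\end{equation}
Thus $g>0$ on $(0,1]$ gives strict monotonicity in the upper tail, and $g<1$ on $[0,1)$ gives it in the lower tail. Parts (i) and (ii) follow from Theorems \ref{th:class} and \ref{th:equiv}.

By \eqref{layer}, $\nu$ is strictly monotone if and only if $g$ is strictly increasing. So necessity in (iii) follows from Theorem \ref{th:class2}. For sufficiency we check \eqref{strict}. For $Z\le Y$, truncating both variables can only decrease \eqref{layer}. Hence
\[
 \R_k(h)-\R_k(h-s\one_D)\ge\R_k(h^{[n]})-\R_k((h-s\one_D)^{[n]}).
\]
By Assumption \ref{as:basic}(b), choose $n$ with $Q_k(|h|>n-s)\le\eta/2$ on $\K_r$. If $Q_k(D)\ge\eta$, the means of the two truncated functions differ by at least $s\eta/2$. Now Lemma \ref{lm:cpt}(ii) applies.
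\end{proof}

\paragraph{Prospect theory}
Let $g_\pm$ be strictly increasing weighting functions. Let $\phi_\pm:[0,\infty)\to[0,\infty)$ be continuous strictly increasing \emph{value functions} with $\phi_\pm(0)=0$. Here $\phi_+$ applies to costs and $\phi_-$ to gains. The functional of cumulative prospect theory \cite{TK} is
\[
 \Phi(Z):=\int_0^1\phi_+\big(Z^*(s)^+\big)\,\mathrm dg_+(s)-\int_0^1\phi_-\big(Z^*(1-s)^-\big)\,\mathrm dg_-(s).
\]
It is strictly monotone and continuous under bounded convergence in law. Following Mao and Cai \cite{MC}, let $\nu(Z)$ be the unique $m$ with $\Phi(Z-m)=0$. Then $\nu$ is a continuous, strictly monotone, law-invariant risk measure.

\begin{corollary}\label{co:cpt}
For this $\nu$, the AROE is solvable for all stable communicating MCPs if and only if $\phi_-$ is unbounded. It is solvable for all stable irreducible MCPs if and only if $\phi_+$ or $\phi_-$ is unbounded. In the latter case, value iteration converges for all aperiodic MCPs with $W=0$ and bounded cost.
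\end{corollary}
\begin{proof}
The number $m=\nu(N\one_p)$ solves $g_+(p)\phi_+(N-m)=g_-(1-p)\phi_-(m)$. If $\phi_+$ is unbounded, then $m\to\infty$ as $N\to\infty$. If $\phi_+$ is bounded, choose $p$ so small that $g_+(p)\sup\phi_+<g_-(1-p)\phi_-(1)$. Then $m<1$ for all $N$. So $\nu$ is sensitive to rare costs exactly when $\phi_+$ is unbounded. Symmetrically, it is sensitive to rare gains exactly when $\phi_-$ is unbounded. Apply Theorems \ref{th:class} and \ref{th:class2}.
\end{proof}

\section{An Example with Gaussian Noise}\label{sec:gauss}
On $\X=\mathbb R^d$, consider
\[
 X_{t+1}=b(X_t,A_t)+\xi_t,\qquad |b(x,a)|\le\kappa|x|+\kappa',\quad\kappa<1,
\]
where the $\xi_t$ are independent standard Gaussian vectors. The action space is compact, $b$ is measurable and continuous in $a$, and $c$ is lower semicontinuous in $a$. This extends the scalar linear model of \cite{SSO}.

Let $\mu$ be the law of $\xi$, and let $W=\theta|x|^\ell$ with $\theta>0$ and $\ell\ge1$. The Cauchy--Schwarz inequality gives
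\[
 Q_k(D)^2\le e^{|b(k)|^2}\mu(D),\qquad\mu(D)^2\le e^{|b(k)|^2}Q_k(D).
\]
So Assumption \ref{as:basic} holds, and the MCP is aperiodic with $m=1$. Since $b$ is bounded on $\K_r$, Assumption \ref{as:coer}(d) holds as well. Finally, there are $\gamma_0<1$ and $C$, independent of $\theta$, such that
\begin{equation}\label{drift}
 W(b(x,a)+\xi)\le\gamma_0W(x)+\Xi,\qquad\Xi:=\theta C(1+|\xi|^\ell).
\end{equation}

First, let $\nu$ be a Choquet integral whose weighting function is absolutely continuous with $g'\in L^q$ for some $q>1$. Let $q'$ be the conjugate exponent. Rearrangement does not increase $L^{q'}$-distances, so $|\nu(Y)-\nu(Z)|\le\|g'\|_q\|Y-Z\|_{q'}$. If $v\le tW$, then translation invariance and \eqref{drift} give
\[
 \R_k(u+v)-\R_k(u)\le t\gamma_0W(x)+t\|g'\|_q\|\Xi\|_{q'} .
\]
For $\ell$ large, the MCP is therefore stable for any cost of polynomial growth. By Corollary \ref{co:choq}, the AROE is solvable unless $g$ is constant near both endpoints. If $g$ is strictly increasing, the solution is unique and value iteration converges.

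Second, let $\nu$ be the prospect risk measure of Corollary \ref{co:cpt}. Suppose that $\phi_+$ is unbounded and of polynomial growth, and that $g_+(p)=O(p^\beta)$ as $p\to0$ for some $\beta>0$. The power value functions and the weighting functions fitted in \cite{TK} have these properties. Let $0\le c(x,a)\le C'(1+|x|^\ell)$, with $\inf_ac(x,a)\to\infty$ as $|x|\to\infty$. Then Assumption \ref{as:coer}(a) holds, and we check (b) and (c).

The function $\Xi^*(s)$ grows at most like a power of $\log(1/s)$ as $s\to0$. Hence $\int\phi_+(\Xi^*+M)\,\mathrm dg_+<\infty$ for every $M>0$. Let $\mathscr Z_M$ be the set of nonincreasing functions $Z$ with $-M\le Z\le\Xi^*+M$. For $Z\in\mathscr Z_M$, the map $m\mapsto\Phi(Z-m)$ is finite, continuous and strictly decreasing, and it has a zero. Suppose $Z_n\to Z$ in $\mathscr Z_M$ at the continuity points of $Z$. By dominated convergence, $\Phi(Z_n-m)\to\Phi(Z-m)$ for every $m$, so the zeros converge. In particular, the zero for $Z$ equals $\lim_n\nu(Z\wedge n)$, and we denote it by $\nu(Z)$.

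By \eqref{drift}, $\R_k(W)\le\gamma_0W(x)+\nu(\Xi^*)$. So (b) holds once $\theta$ is so large that $\gamma_0+C'/\theta<1$. If (c) failed, then by \eqref{drift} there would be $M$, $\epsilon>0$ and $Z_n\in\mathscr Z_M$ with $\nu(Z_n)-\nu(Z_n\wedge n)\ge\epsilon$ for infinitely many $n$. By Helly's theorem, $Z_n$ and $Z_n\wedge n$ converge to a common limit along a further subsequence. This contradicts the convergence of the zeros.

Theorem \ref{th:coer} therefore applies. For this prospect-theory agent, the optimal average risk does not depend on the initial state, it solves the AROE, and it is attained by a deterministic stationary policy.

\end{document}
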